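\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm,cite,algorithm,algorithmic}
\newtheorem{Prop}{Proposition}
\newtheorem{problem}{Problem}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Pstar}{\mathcal{P}^\star}
\newcommand{\Phat}{\widehat{\mathcal{P}}}
\DeclareMathOperator{\tr}{tr}
\newenvironment{pf}{\noindent\textbf{Proof.} }{\hfill$\blacksquare$\par\medskip}

\title{Blind partition recovery in time-varying networks\\ by symmetry and compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schaub, Segarra and Wai showed that two planted communities can be recovered from filtered white noise, even if each signal is generated on a new graph and no edge is observed.
We give a short, self-contained proof of their theorem.
Swapping two nodes of a community shows that the leading eigenvectors of the covariance are constant on communities.
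A convergent subsequence and a rank count then exclude every wrong partition.
The proof needs no concentration inequality, no calculation of filter moments, and no perturbation bound for eigenvectors or for $k$-means.
It gives almost sure exact recovery without boundedness assumptions, and applies to any stochastic blockmodel that satisfies the corresponding spectral condition.
\end{abstract}

\noindent\textbf{Index Terms:} graph signal processing, blind community detection, stochastic blockmodel, spectral clustering, consistency

\section{Introduction}\label{sec:intro}
In many networked systems, the activity of the nodes is easier to measure than the links between them.
If only the communities are of interest, one may try to read them directly from the nodal data.
Such `blind' inference has been studied for low-rank excitations~\cite{Wai}, diffusions~\cite{SST}, equitable partitions~\cite{Scholkemper}, and autoregressive time series~\cite{Martin}, in each case on one fixed graph.

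Schaub, Segarra and Wai~\cite{SSW} let the graph be redrawn from a stochastic blockmodel for every observation, and cluster the leading eigenvectors of the sample covariance.
Their main theorem~\cite[Prop.~3]{SSW} concerns two planted communities of equal size.
Let $c_1$ be the covariance of two nodes in the same community, and $c_2$ that of two nodes in different communities.
The theorem states that, for bounded excitations and enough samples, recovery is exact if $c_1>|c_2|$.
Its proof invokes a deep covariance estimate of Vershynin~\cite{Vershynin}, computes the covariance from eight moments of the filter, and identifies its eigenvectors.
Roddenberry et al.~\cite[Thm.~1]{RSWS} follow this route for $k$ equal communities, with nine moments and another matrix concentration bound.
Both asymptotic proofs pass informally from the convergence of the covariance to the output of $k$-means.
The usual way to complete this step requires two more tools: the Davis--Kahan theorem~\cite{DK} and a stability lemma for $k$-means~\cite[Lemma~5.3]{LR}.
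This leads to the following question:

\smallskip
\noindent\emph{Can exact recovery be proved without any of these estimates?}
\smallskip

\noindent\textbf{Contributions and outline.}
We show that it can.
Apart from basic linear algebra, our proof uses only the strong law of large numbers and the Bolzano--Weierstrass theorem.
Instead of comparing the sample eigenvectors with known population eigenvectors, we examine an arbitrary limit point of the matrix they form.
If a wrong partition were returned infinitely often, some such limit would have rank $k$ but fewer than $k$ distinct rows.

The ingredients have precedents.
Covariances that are invariant under swaps within groups are the $G$-block covariances of Bunea et al.~\cite{Bunea}.
The eigenvector attached to a swap is familiar from twin vertices in spectral graph theory; see, e.g.,~\cite{Monterde}.
Compactness arguments for $k$-means go back to Pollard~\cite{Pollard}, and are used for spectral clustering in~\cite{GTS}.
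Our contribution is to combine these ideas into a complete proof of the theorem of~\cite{SSW}.

Section~\ref{sec:setup} recalls the model, and Section~\ref{sec:main} contains the entire proof.
Section~\ref{sec:finite}, on which that proof does not depend, recovers the convergence rate of~\cite{SSW} and adds an explicit sample size.
Section~\ref{sec:discussion} concludes.

\section{Problem Formulation}\label{sec:setup}
\textbf{Graphs and graph filters.}
We consider undirected graphs on the nodes $1,\ldots,n$, with adjacency matrix $\bm A$ and Laplacian $\bm L=\mathrm{diag}(\bm A\bm 1)-\bm A$.
A \emph{graph filter} is a matrix $\bm H=\mathcal H(\bm L)$, where $\mathcal H$ is a fixed real polynomial.
We write $\bm e_i$ for the $i$th standard basis vector.

\medskip
\noindent\textbf{Stochastic blockmodel.}
Fix a partition $\Pstar$ of the nodes into $k$ nonempty groups, where $2\le k<n$.
Let $g_i$ be the group of node $i$, and let $\bm G\in\{0,1\}^{n\times k}$ have the indicator vectors of the groups as its columns.
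We write $i\sim j$ if $i\neq j$ and $g_i=g_j$.
In a stochastic blockmodel (SBM), each edge $\{i,j\}$ is present independently with probability $\Omega_{g_i,g_j}$, for a symmetric matrix $\bm\Omega$.
In the \emph{planted partition model}, all groups have size $n/k$, and this probability is $a$ within groups and $b$ between groups.

\medskip
\noindent\textbf{Observation model.}
As in~\cite{SSW,RSWS}, the data are
\begin{equation}\label{eq:model}
\bm y^{(\ell)}=\mathcal H(\bm L^{(\ell)})\,\bm w^{(\ell)},\qquad \ell=1,2,\ldots,
\end{equation}
where the pairs $(\bm L^{(\ell)},\bm w^{(\ell)})$ are independent copies of $(\bm L,\bm w)$.
Here $\bm L$ is the Laplacian of an SBM graph, and the excitation $\bm w$ is independent of $\bm L$, with zero mean and $\EE[\bm w\bm w^\top]=\bm I$.
The covariance of $\bm y=\bm H\bm w$ is therefore
\begin{equation}\label{eq:C}
\bm C:=\EE[\bm y\bm y^\top]=\EE[\bm H\bm H^\top].
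\end{equation}
It is finite because there are finitely many graphs on $n$ nodes.
We denote its eigenvalues by $\lambda_1\ge\cdots\ge\lambda_n$.

\begin{problem}
Given $k$ and the signals $\bm y^{(1)},\ldots,\bm y^{(m)}$ in \eqref{eq:model}, determine $\Pstar$.
\end{problem}

\section{Algorithm and Theoretical Analysis}\label{sec:main}
Algorithm~\ref{alg} is the method of~\cite{SSW}.
For a partition $\mathcal P$ and a matrix $\bm X$ with rows $\bm x_1,\ldots,\bm x_n$, the $k$-means cost is
\[
F(\mathcal P,\bm X):=\sum_{S\in\mathcal P}\sum_{i\in S}\Big\|\bm x_i-\frac1{|S|}\sum_{j\in S}\bm x_j\Big\|_2^2 .
\]
It is continuous in $\bm X$, and vanishes exactly when the rows agree within each part of $\mathcal P$.
As usual, applying $k$-means is understood as minimizing this cost.
Ties, among eigenvectors or among partitions, may be broken arbitrarily.

\begin{algorithm}[ht]
\caption{Spectral partitioning from graph signals~\cite{SSW}.}\label{alg}
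\begin{algorithmic}[1]
\STATE \textbf{Input}: $k$ and $\bm y^{(1)},\ldots,\bm y^{(m)}$.
\STATE Form $\widehat{\bm C}_m:=\frac1m\sum_{\ell=1}^m\bm y^{(\ell)}(\bm y^{(\ell)})^\top$.
\STATE Find an orthogonal $\widehat{\bm V}_m$ such that $\widehat{\bm V}_m^\top\widehat{\bm C}_m\widehat{\bm V}_m$ is diagonal with nonincreasing diagonal entries. Let $\widehat{\bm U}_m$ consist of the first $k$ columns of $\widehat{\bm V}_m$.
\STATE \textbf{Output}: a minimizer $\Phat_m$ of $F(\cdot,\widehat{\bm U}_m)$ among partitions with at most $k$ parts.
\end{algorithmic}
\end{algorithm}

The analysis has three steps.
First, we obtain an eigenvector of $\bm C$ from each pair $i\sim j$ (Proposition~\ref{P:swap}).
Second, we check that the hypothesis of~\cite{SSW} places the associated eigenvalues below $\lambda_k$ (Proposition~\ref{P:gap}).
Third, we show that this forces exact recovery (Proposition~\ref{P:recovery}).

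\begin{Prop}\label{P:swap}
If $i\sim j$, then $\bm e_i-\bm e_j$ is an eigenvector of $\bm C$ with eigenvalue $C_{ii}-C_{ij}$.
\end{Prop}
\begin{pf}
Let $\bm\Pi$ be the permutation matrix that swaps $i$ and $j$.
The swap preserves all edge probabilities, so $\bm\Pi\bm H\bm\Pi^\top=\mathcal H(\bm\Pi\bm L\bm\Pi^\top)$ has the same law as $\bm H$.
By \eqref{eq:C},
\begin{equation}\label{eq:inv}
\bm\Pi\bm C\bm\Pi^\top=\bm C .
\end{equation}
Thus $C_{ii}=C_{jj}$, $C_{ij}=C_{ji}$, and $C_{li}=C_{lj}$ for $l\ne i,j$.
Subtracting column $j$ of $\bm C$ from column $i$ gives the claim.
\end{pf}

Let $\mu:=\max_{i\sim j}(C_{ii}-C_{ij})$ be the largest of these eigenvalues.
The only condition we need for recovery is $\lambda_k>\mu$.

In the planted partition model, every permutation that maps groups onto groups preserves the edge probabilities, and hence satisfies \eqref{eq:inv}.
So $\bm C$ has one value on its diagonal, one value $c_1$ for all pairs $i\sim j$, and one value $c_2$ for all pairs in different groups.
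These $c_1$ and $c_2$ are the constants of~\cite{SSW,RSWS}, whose defining formulas are the sum $C_{ij}=\sum_l\EE[H_{il}H_{jl}]$ with equal terms collected.

\begin{Prop}\label{P:gap}
In the planted partition model, let $\Delta:=\min\{c_1-c_2,\;c_1+(k-1)c_2\}$, which equals $c_1-|c_2|$ for $k=2$.
If $\Delta>0$, then $\lambda_k-\mu=n\Delta/k>0$.
\end{Prop}
\begin{pf}
The diagonal entries of $\bm C$ equal $c_1+\mu$, so $\bm C-\mu\bm I=\bm G\bm B\bm G^\top$ for the $k\times k$ matrix $\bm B=(c_1-c_2)\bm I+c_2\bm 1\bm 1^\top$.
Since $\bm G^\top\bm G=(n/k)\bm I$, the spectrum of $\bm C-\mu\bm I$ consists of that of $(n/k)\bm B$ and $n-k$ zeros.
The smallest eigenvalue of $\bm B$ is $\Delta$.
\end{pf}

We now prove the main theorem.

\begin{Prop}\label{P:recovery}
For any SBM and filter with $\lambda_k>\mu$, almost surely $\Phat_m=\Pstar$ for all sufficiently large $m$.
In particular, this holds for the planted partition model with two groups whenever $c_1>|c_2|$.
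\end{Prop}
\begin{pf}
Averages of i.i.d.\ integrable random variables converge almost surely to their mean.
Applied to each entry, this gives $\widehat{\bm C}_m\to\bm C$ almost surely.
Fix such a realization.
As there are finitely many partitions, it suffices to show that a partition $\mathcal P$ that is returned infinitely often equals $\Pstar$.

The orthogonal matrices form a compact set.
We may thus pass to a subsequence along which $\Phat_m=\mathcal P$ and $\widehat{\bm V}_m$ converges to an orthogonal matrix $\bm V$.
Let $\bm U$ consist of the first $k$ columns of $\bm V$.
The limit $\bm V^\top\bm C\bm V$ of $\widehat{\bm V}_m^\top\widehat{\bm C}_m\widehat{\bm V}_m$ is again diagonal with nonincreasing diagonal entries.
Hence the columns of $\bm U$ are eigenvectors of $\bm C$ with eigenvalues $\lambda_1,\ldots,\lambda_k>\mu$.
By Proposition~\ref{P:swap} and the symmetry of $\bm C$, they are orthogonal to $\bm e_i-\bm e_j$ whenever $i\sim j$.
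That is, the rows of $\bm U$ agree within each group.

Taking limits in $F(\mathcal P,\widehat{\bm U}_m)\le F(\Pstar,\widehat{\bm U}_m)$ now gives
\begin{equation}\label{eq:limit}
F(\mathcal P,\bm U)\le F(\Pstar,\bm U)=0,
\end{equation}
so the rows also agree within each part of $\mathcal P$.
If a part met two groups, $\bm U$ would have at most $k-1$ distinct rows, although it has rank $k$.
Thus every part lies inside a group.
There are $k$ groups and at most $k$ parts, so $\mathcal P=\Pstar$.
The last assertion follows from Proposition~\ref{P:gap}.
\end{pf}

Proposition~\ref{P:recovery} contains~\cite[Prop.~3]{SSW}, without its boundedness and higher moment assumptions.
In particular, for every $\delta>0$ there is a deterministic $m_0$ such that, with probability at least $1-\delta$, the output is correct for all $m\ge m_0$ simultaneously.
The proof is unchanged for polynomials in $\bm A$.
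It therefore also gives the partition recovery statement of~\cite[Thm.~1]{RSWS}, whose assumption $c_1>c_2\ge0$ implies $\Delta>0$.

Note that the sample eigenvectors themselves need not converge.
This matters when a leading eigenvalue is repeated, as happens for two groups with $c_2=0$.
Nor does $k$-means have to be solved exactly.
If the cost of the output is within a fixed factor of the optimum, that factor only multiplies the zero in \eqref{eq:limit}.

\section{Finite-Sample Guarantees}\label{sec:finite}
The proof of the main theorem is complete.
We add two quantitative statements, which show that the rate in~\cite{SSW} does not require random matrix theory either.

\medskip
\noindent\textbf{Convergence of the covariance.}
Let $\bm E:=\widehat{\bm C}_m-\bm C$.
For a fixed matrix $\bm M$, the product $\bm E\bm M$ is the centered average of $m$ independent copies of $\bm y\bm y^\top\bm M$.
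Summing the variances of its entries gives
\begin{equation}\label{eq:var}
\EE\|\bm E\bm M\|_F^2\le\frac1m\,\EE\big[\|\bm y\|_2^2\,\|\bm M^\top\bm y\|_2^2\big].
\end{equation}
The assumptions of~\cite[Prop.~1]{SSW} are $\|\bm H\|_2\le\bar h$, $\|\bm w\|_2\le c\sqrt n$, and $(\EE\|\bm w\|_2^q)^{1/q}\le W_0$ for some $q\ge4$.
They imply $\EE\|\bm y\|_2^4\le\bar h^4W_0^4$.
By \eqref{eq:var} with $\bm M=\bm I$ and Markov's inequality, with probability at least $1-\delta$,
\[
\|\bm E\|_2\le\|\bm E\|_F\le\frac{\bar h^2W_0^2}{\sqrt{\delta m}} .
\]
For $m\ge n\ge4$ we have $m^{-1/2}\le(n/m)^{1/2-2/q}$ and $(\log\log n)^2>1/10$.
The bound $c_0(\log\log n)^2(n/m)^{1/2-2/q}$ of~\cite[Prop.~1]{SSW} thus follows, with $c_0=10\bar h^2W_0^2/\sqrt\delta$.
A variance calculation suffices because $W_0$ bounds a moment of the whole norm, whereas the moment condition in~\cite{Vershynin} concerns only one-dimensional marginals.

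\medskip
\noindent\textbf{An explicit sample size.}
Here we combine \eqref{eq:var} with two standard arguments, both written out below: a triangle inequality for the $k$-means cost, as in~\cite{Wai,Scholkemper}, and the Davis--Kahan argument~\cite{DK}.
We also use Weyl's inequality~\cite[Sec.~4.3]{HJ}: adding a symmetric matrix $\bm E$ to a symmetric matrix moves each ordered eigenvalue by at most $\|\bm E\|_2$.

\begin{Prop}\label{P:finite}
Let $s$ be the size of the largest group.
If $\gamma:=\lambda_k-\mu>0$ and $\|\bm y\|_2^2\le r$ almost surely, then
\[
\Pr[\Phat_m\ne\Pstar]\le\frac{28\,k\,s\,r\,\lambda_1}{m\,\gamma^2}.
\]
\end{Prop}
\begin{pf}
Let $(\lambda_t,\bm v_t)$ and $(\hat\lambda_t,\hat{\bm v}_t)$ be ordered orthonormal eigenpairs of $\bm C$ and $\widehat{\bm C}_m$, the latter as chosen by the algorithm, and put $\bm U=[\bm v_1,\ldots,\bm v_k]$.
The eigenvectors in Proposition~\ref{P:swap} span the $(n-k)$-dimensional space of vectors that sum to zero on each group.
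Hence $\lambda_{k+1}\le\mu$, and $\bm P:=\bm U\bm U^\top$ is the projector that averages over each group.
Let $\bm Q$ be the projector that averages over each part of $\Phat_m$, so that $F(\Phat_m,\bm X)=\|(\bm I-\bm Q)\bm X\|_F^2$.
With $\widehat{\bm P}:=\widehat{\bm U}_m\widehat{\bm U}_m^\top$, define $d\ge0$ by
\[
d^2:=k-\tr(\bm P\widehat{\bm P})=F(\Pstar,\widehat{\bm U}_m)=\tfrac12\|\bm P-\widehat{\bm P}\|_F^2=\sum_{t\le k<u}(\hat{\bm v}_u^\top\bm v_t)^2 .
\]

Suppose that $\Phat_m\ne\Pstar$.
Then some part contains nodes from two different groups.
Their rows in $\bm P$ are at squared distance at least $2/s$, so together they contribute at least $1/s$ to $F(\Phat_m,\bm P)$.
Moreover, $\|(\bm I-\bm Q)\widehat{\bm P}\|_F^2=F(\Phat_m,\widehat{\bm U}_m)\le d^2$ by optimality.
Therefore
\[
s^{-1/2}\le\|(\bm I-\bm Q)\bm P\|_F\le\|(\bm I-\bm Q)\widehat{\bm P}\|_F+\|\bm P-\widehat{\bm P}\|_F\le(1+\sqrt2)\,d,
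\]
and so $d^2\ge1/(6s)$.

If in addition $\|\bm E\|_F\le\gamma/2$, Weyl's inequality gives $\lambda_t-\hat\lambda_u\ge\gamma/2$ for $t\le k<u$.
Squaring and summing the identities $\hat{\bm v}_u^\top\bm E\bm v_t=(\hat\lambda_u-\lambda_t)\,\hat{\bm v}_u^\top\bm v_t$ then yields $\|\bm E\bm U\|_F^2\ge\gamma^2d^2/4$.
A wrong output thus requires
\[
\|\bm E\|_F^2>\gamma^2/4\qquad\text{or}\qquad\|\bm E\bm U\|_F^2\ge\gamma^2/(24s).
\]
By \eqref{eq:var}, the left-hand sides have means at most $rn\lambda_1/m$ and $rk\lambda_1/m$, respectively.
Markov's inequality and $n\le ks$ finish the proof.
\end{pf}

In the setting of~\cite{SSW} we have $k=2$, $s=n/2$, $r=c^2\bar h^2n$, $\lambda_1\le\bar h^2$, and $\gamma=\frac n2(c_1-|c_2|)$.
Recovery is then exact with probability at least $1-\delta$ as soon as
\[
m\ge\frac{112\,c^2\,\bar h^4}{\delta\,(c_1-|c_2|)^2}.
\]
The constants $c_1$ and $c_2$ depend on $n$, so this bound is not dimension free.
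An inverse square dependence on the covariance gap was obtained earlier in~\cite[Thm.~2]{RSWS}.
Matrix concentration, as used there, gives a better dependence on $\delta$.

\section{Discussion}\label{sec:discussion}
Given the spectral condition $\lambda_k>\mu$, the consistency of Algorithm~\ref{alg} rests on two properties of the data: the sample covariance converges, and its limit is invariant under swaps within groups.
Independence of the edges and the polynomial form of the filter play no further role.
The proof of Proposition~\ref{P:recovery} therefore applies to any signal model with these two properties, including models whose observations are dependent over time.
As in~\cite{SSW}, the spectral condition is a hypothesis on the filter and the edge probabilities.
Describing the filters that satisfy it for a given blockmodel is a natural direction for further work.

\end{document}
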